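# A Pathwise Proof of Local Convergence for Online Switched System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the local convergence theorem of Du, Ozay and Balzano for online identification of switched autoregressive exogenous (SARX) systems. The original proof controls misassignments through a supermartingale, a maximal inequality, union bounds and a decoupling of the subsystems. We replace these tools by an error bound that holds on every sample path. This proves the theorem as stated, with probability one and with no upper bound on the signal-to-noise ratio. We also observe that the theorem's excitation assumption can be met only by scalar regressors. We therefore give the proof under a weaker assumption as well, in any dimension, provided the noise is small relative to the condition number. An example shows that this proviso cannot be dropped.

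## 1 Introduction

A SARX system produces each output from one of several linear models, and the observer is not told which. An online identification algorithm keeps one candidate estimate per model, assigns each new data pair to a candidate, and updates that candidate. The two tasks depend on each other: correct assignments need accurate estimates, and accurate estimates need correct assignments. A local convergence theorem says that both persist after a good initialization.

### 1.1 Prior Work

Algorithms that alternate assignment and update appear in [3, 6]. Du, Ozay and Balzano [5] add an error bound to the assignment rule and update by randomized Kaczmarz projections. Their main results are partial convergence [5, Theorem 12], which presupposes correct assignments, and local convergence [5, Theorem 17], which does not. We know of no other proof of the latter.

The mean-square analysis of randomized projections is due to Strohmer and Vershynin [9], and to Needell [8] in the noisy case. Projections onto a fixed finite family of hyperplanes stay bounded in any order [1, 7]; see [4] for a recent extension. Here the hyperplanes keep changing and an explicit radius is needed. To obtain one we sum an energy identity over a block of exciting data, a classical device in adaptive filtering [2, 11]. Our proofs do not rely on any result from these papers.

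### 1.2 Contributions and Outline

Our main contribution is a proof that no misassignment occurs which contains no probability estimate. It gives the full statements of [5, Theorem 17 and Corollary 18], with probability one. Lemma 5.4 replaces Lemmas 14 and 15 of [5], and a direct induction replaces the argument over event trajectories. The other steps are condensed versions of arguments in [5], and we prove them in full.

Section 2 sets up the problem, Section 3 examines the existing proof, and Section 4 recalls the algorithm. Section 5 states the results and Section 6 discusses their limits. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 SARX System

For $t=1,2,\dots$ we observe

$$y_t=w_{z_t}^\top\phi_t+n_t,\qquad \phi_t=(y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_c})^\top\in\mathbb R^n. \tag{1}$$

Here $u_t$ is the input, $n_t$ is the noise, and $z_t\in\{1,\dots,m\}$ is the active subsystem. Let $r(i,t)$ count the times $s\le t$ with $z_s=i$.

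The algorithm returns labels $\hat z_t$ and estimates $\hat w_{i,t}$, with errors $\epsilon_{i,t}=w_i-\hat w_{i,t}$. Its parameters are $\nu>0$ and two window lengths, $N=N_R\ge n$ and $N_C\ge N^2$. As in the bounds of [5], the switching sequence and the initial estimates are treated as fixed.

### 2.2 Assumptions

We keep the numbering of [5] and write $\delta=1/S_{\min}$ for the reciprocal of its lower bound on the signal-to-noise ratio.

**Assumption 1.** The integers $n_a,n_c,m$ are given.

**Assumption 2.** The noise is independent of the input, $\mathbb E n_t=0$, $\mathbb E n_t^2=\sigma_n^2$, and $|n_t|\le n_{\max}$ for a given $n_{\max}$.

**Assumption 3.** For every $t$, $0<\|\phi_t\|\le\phi_{\max}$ and $|n_t|\le\delta\|\phi_t\|$.

**Assumption 4.** There are constants $s_{\max}\ge s_{\min}>0$ such that every set $S$ of $N$ positive integers satisfies

$$s_{\min}^2I\preceq\sum_{t\in S}\phi_t\phi_t^\top\preceq s_{\max}^2I. \tag{2}$$

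**Assumption 5.** For every $t$ and every $j\ne z_t$, $|(w_j-w_{z_t})^\top\phi_t|\ge\psi$.

We also use a weaker form of Assumption 4.

**Assumption 4′.** Condition (2) holds whenever the $N$ elements of $S$ lie among at most $N^2+N-1$ successive active times of one subsystem.

Assumptions 1–3, 4′ and 5 are in force throughout. The constants $\kappa=\kappa_{\max}$, $\xi=\xi_{\min}$, $F_{\min}$, $F_{\max}$ and $\epsilon'$ of [5] are given by

$$\kappa^2=1+(n-1)\frac{s_{\max}^2}{s_{\min}^2},\qquad \xi^2=1+(n-1)\frac{s_{\min}^2}{s_{\max}^2},$$

$$F_{\min}^2=ns_{\min}^2,\qquad F_{\max}^2=ns_{\max}^2,\qquad \epsilon'=\frac{\psi-n_{\max}(3+\delta/\nu)}{2\phi_{\max}}.$$

### 2.3 Goal

Theorem 17 of [5] makes Assumptions 1–5 and one more, its Assumption 13:

$$\|\phi_t\|/|n_t|\le S_{\max}\le\kappa S_{\min}\quad\text{for all }t. \tag{3}$$

It also requires $\|\epsilon_{i,0}\|\le\epsilon_0$ for all $i$, where

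$$\rho:=\sqrt{N\epsilon_0^2+N^2\delta^2}\le\epsilon'.$$

It asserts that, with probability at least $1-2m\rho/\epsilon'$, all assignments are correct and the bounds (8)–(10) below hold. This is the statement we set out to prove.

## 3 Drawbacks of the Existing Proof

The proof of [5, Lemma 14] bounds the conditional mean of the next squared error by $(1-\kappa^{-2})\|\epsilon_{i,t-1}\|^2+\delta^2$. To deduce a supermartingale from this, one needs $\|\epsilon_{i,t-1}\|\ge\kappa\delta$. What is derived from (3) is $\|\epsilon_{i,t-1}\|\ge\delta/\kappa$. The inference is therefore valid only when $\kappa=1$, that is, when $n=1$.

The stated theorem survives because **Assumption 4 forces $n=1$.** Indeed, the bounded sequence $(\phi_t)$ has a subsequence converging to some $\phi$. If $n\ge2$, take a unit vector $v\perp\phi$. Then $N$ late terms of the subsequence make $\sum_{t\in S}(v^\top\phi_t)^2$ arbitrarily small, contradicting (2).

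This is why we also treat Assumption 4′, which does not compare regressors that are far apart in a subsystem's data.

## 4 The Algorithm

We recall the algorithm of [5], with the values $\alpha=2$ and $\beta=1$ prescribed by its Theorem 17.

### 4.1 Making the Assignment

At time $t$, candidate $i$ holds an error bound $\epsilon_i^u$ and has residual $r_i=|y_t-\hat w_{i,t-1}^\top\phi_t|/\|\phi_t\|$. The label $\hat z_t$ minimizes the *score*

$$\max\left\{r_i,\ \frac{r_i^2}{\epsilon_i^u+\nu}\right\}.$$

Only the chosen candidate is updated.

### 4.2 Candidate Estimate Updates

Fix a candidate and let $x_k$ be its estimate after $k$ updates. When it receives its $k$th data pair, it selects a pair $(\phi_k^*,y_k^*)$. For $k<N$ this is the new pair. For $k\ge N$ it is freshly drawn from the last $N$ pairs received, with probabilities proportional to $\|\phi\|^2$. Then

$$x_k=x_{k-1}+\frac{y_k^*-x_{k-1}^\top\phi_k^*}{\|\phi_k^*\|}\,v_k,\qquad v_k=\frac{\phi_k^*}{\|\phi_k^*\|}. \tag{4}$$

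### 4.3 Computation of the Error Upper Bound

For $k<N_C$, set $\epsilon^u=\infty$. Otherwise, with sums over $k-N_C<j\le k$, put

$$M=\sum_j v_jv_j^\top,\qquad Aq=M^{-1}\sum_j\frac{q_j}{\|\phi_j^*\|}v_j,$$

$$b=M^{-1}\Big[x_k-x_{k-N_C}-\sum_jv_jv_j^\top(x_k-x_{j-1})\Big]. \tag{5}$$

Then $\epsilon^u$ is the maximum of $\|b-Aq\|$ over $q\in\{\pm n_{\max}\}^{N_C}$. The indexing in (5) follows [5, Appendix B]; see Section 6.2.

## 5 Theoretical Results

Our main result is Theorem 5.6. All lemmas in this section concern a single sample path, at a stage when **all assignments made so far are correct**.

For a fixed candidate $i$, let $n_k^*$ be the noise in its $k$th selected pair, and write

$$e_k=w_i-x_k,\qquad a_k=v_k^\top e_{k-1},\qquad d_k=n_k^*/\|\phi_k^*\|.$$

Thus $|d_k|\le\delta$.

### 5.1 Preliminary Results

**Lemma 5.1.**

(i) Every update satisfies

$$e_k=e_{k-1}-(a_k+d_k)v_k,\qquad v_k^\top e_k=-d_k,\qquad \|e_k\|^2=\|e_{k-1}\|^2-a_k^2+d_k^2. \tag{6}$$

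(ii) If $S$ satisfies (2), then for all $e\in\mathbb R^n$,

$$\kappa^{-2}\|e\|^2\le\frac{\sum_{t\in S}(\phi_t^\top e)^2}{\sum_{t\in S}\|\phi_t\|^2}\le\xi^{-2}\|e\|^2. \tag{7}$$

(iii) The pairs selected in any $N^2$ consecutive updates of a candidate include $N$ pairs whose set of times satisfies (2).

### 5.2 Valid Upper Bound

**Lemma 5.2.** The bound $\epsilon^u$ is well defined and is at least $\|e_k\|$.

### 5.3 Partial Convergence Results

The next statement is [5, Theorem 12] under the weaker Assumption 4′. It is the only step of the main proof that involves expectations. Put

$$\lambda=1-\kappa^{-2},\qquad \mu=1-\xi^{-2},\qquad B_+=\frac{N\kappa^2\sigma_n^2}{F_{\min}^2},\qquad B_-=\frac{N\xi^2\sigma_n^2}{F_{\max}^2}.$$

**Theorem 5.3 (Partial Convergence).** Suppose that all assignments are correct almost surely. If $\ell=r(i,t)-N+1\ge1$, then

$$\mathbb E\|\epsilon_{i,t}\|^2\le\lambda^\ell\big(\|\epsilon_{i,0}\|^2+(N-1)\delta^2\big)+(1-\lambda^\ell)B_+, \tag{8}$$

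$$\mathbb E\|\epsilon_{i,t}\|^2\ge\mu^\ell\frac{\sigma_n^2}{\phi_{\max}^2}+(1-\mu^\ell)B_-. \tag{9}$$

In particular, if $r(i,t)\to\infty$, then

$$B_-\le\liminf_{t\to\infty}\mathbb E\|\epsilon_{i,t}\|^2\le\limsup_{t\to\infty}\mathbb E\|\epsilon_{i,t}\|^2\le B_+. \tag{10}$$

### 5.4 Local Convergence Results

If the error has not decreased over $N^2$ updates, then the estimate has hardly moved during them. It therefore nearly solves all the equations used in those updates, so its error is small. The next lemma makes this quantitative.

**Lemma 5.4.** Whatever pairs are drawn, for every $k$,

$$\|e_k\|\le R:=\max\Big\{\sqrt{\|e_0\|^2+N^2\delta^2},\ 2N^2\kappa\delta\Big\}.$$

**Lemma 5.5.** If $\|\epsilon_{i,t-1}\|<\epsilon'$ for all $i$, then $\hat z_t=z_t$.

**Theorem 5.6 (Local Convergence).** Let $\|\epsilon_{i,0}\|\le\epsilon_0$ for all $i$, where $\sqrt{\epsilon_0^2+N^2\delta^2}<\epsilon'$. Suppose that either

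- (a) Assumption 4 holds, or
- (b) Assumption 4′ holds and $2N^2\kappa\delta<\epsilon'$.

Then with probability one $\hat z_t=z_t$ for all $t$, and (8)–(10) hold.

Case (a) contains [5, Theorem 17]. If $\rho<\epsilon'$, our hypothesis on $\epsilon_0$ is met. If $\rho=\epsilon'$, the probability claimed there is negative and there is nothing to prove. Condition (3) is not needed.

Taking $\delta=n_{\max}=\sigma_n=0$ in case (b) strengthens [5, Corollary 18].

**Corollary 5.7 (Local Convergence Without Noise).** Suppose that $n_t=0$ for all $t$ and $\|\epsilon_{i,0}\|<\psi/(2\phi_{\max})$ for all $i$. Then with probability one all assignments are correct, and for $r(i,t)\ge N$,

$$\mathbb E\|\epsilon_{i,t}\|^2\le\lambda^{r(i,t)-N+1}\|\epsilon_{i,0}\|^2.$$

## 6 Discussions and Extensions

### 6.1 Noise and Condition Number

One might hope to keep the probability $1-2m\rho/\epsilon'$ under Assumption 4′ without the inequality in (b), or under Assumption 4 restricted to a finite horizon. Both statements are false. Our example uses parameter drift under weak excitation, a mechanism familiar from bursting in adaptive systems [10]. It plays no part in the proof of Theorem 5.6.

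**Proposition 6.1.** For every sufficiently small $\theta>0$ there is a system with $m=n=N=2$, i.i.d. noise and $\epsilon_0=0$ such that:

(i) Assumptions 1–3, 4′, 5 and condition (3) hold, with $\rho/\epsilon'=O(\theta)$ and $\kappa\delta/\epsilon'=O(1)$. Nevertheless, a misassignment occurs almost surely.

(ii) For some finite $T$, after perturbing the input and decreasing $s_{\min}$, condition (2) holds for all two-element sets $S\subset\{1,\dots,T\}$. The other assumptions still hold up to time $T$, with the same $\rho$ and $\epsilon'$, and a misassignment occurs by time $T$ with probability above $1/2$.

In particular, for $N=2$ the inequality in (b) cannot be relaxed by more than a constant factor.

### 6.2 Indexing of the Error Bound

The pseudocode of [5] stores $x_j$ where its Appendix B, and our formula (5), use $x_{j-1}$. For Theorem 17 as stated, this makes no difference. Assumption 4 and (3) give $n=\kappa=1$ and $|d_j|=\delta$ for all $j$. Hence, for any value of $b$,

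$$\epsilon^u\ge\max_q|Aq|=\frac1{N_C}\sum_j\frac{n_{\max}}{|\phi_j^*|}\ge\delta=|e_k|.$$

The inequality $\epsilon^u\ge\|e_k\|$ is all that our proof uses about $\epsilon^u$.

## 7 Conclusions

Local convergence follows from two deterministic facts: correctly updated estimates stay in a small ball, and estimates in that ball produce correct assignments. Randomization is needed only for the mean-square rates. We leave open the best dependence on $N$ in condition (b).

## A Proofs for the Preliminary Results in Section 5.1

**Proof of Lemma 5.1.** (i) Substituting (1) in (4) gives the first identity. So the update changes only the component of the error along $v_k$, from $a_k$ to $-d_k$. This gives the other two identities.

(ii) The ratio equals $e^\top Ge/\operatorname{tr}G$, where $G=\sum_{t\in S}\phi_t\phi_t^\top$. All eigenvalues of $G$ lie in $[s_{\min}^2,s_{\max}^2]$. Hence each eigenvalue $\gamma$ satisfies $\xi^2\le(\operatorname{tr}G)/\gamma\le\kappa^2$.

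(iii) The candidate's $j$th pair can be selected only at updates $j,\dots,j+N-1$. So $N^2$ consecutive updates select at least $N$ distinct pairs, out of at most $N^2+N-1$ successive ones. Assumption 4′ applies. ∎

## B Proof for the Valid Upper Bound in Section 5.2

**Proof of Lemma 5.2.** We may assume $k\ge N_C$. The matrix $M$ is invertible by Lemma 5.1(iii). Since

$$x_j-x_{j-1}=(a_j+d_j)v_j\quad\text{and}\quad v_j^\top(x_k-x_{j-1})=a_j-v_j^\top e_k,$$

the bracket in (5) equals $\sum_jd_jv_j+Me_k$. Thus $e_k=b-Aq$ for $q=(n_j^*)_j$. This vector lies in the cube $[-n_{\max},n_{\max}]^{N_C}$, on which the convex function $q\mapsto\|b-Aq\|$ is largest at a vertex. ∎

## C Proof for Partial Convergence in Section 5.3

**Proof of Theorem 5.3.** Put $E_k=\mathbb E\|e_k\|^2$. For $k\ge N$, let $S$ be the nonrandom set of times in the sampling window at update $k$. Condition on everything preceding the draw. The mean of $a_k^2$ is then the ratio in (7) with $e=e_{k-1}$. The mean of $d_k^2$ is $\sum_{t\in S}n_t^2/\sum_{t\in S}\|\phi_t\|^2$, whose denominator lies in $[F_{\min}^2,F_{\max}^2]$. Taking expectations in (6) gives

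$$\mu E_{k-1}+(1-\mu)B_-\le E_k\le\lambda E_{k-1}+(1-\lambda)B_+.$$

Also by (6), $E_{N-1}\le\|e_0\|^2+(N-1)\delta^2$. If $N\ge2$, then $E_{N-1}\ge\mathbb E d_{N-1}^2\ge\sigma_n^2/\phi_{\max}^2$. If $N=1$, then $n=1$ and $\mu=0$, so no initial lower bound is needed. Iterating $\ell$ times gives (8) and (9), and letting $\ell\to\infty$ gives (10). ∎

## D Proofs for Local Convergence in Section 5.4

**Proof of Lemma 5.4.** Put $L=N^2$ and use induction on $k$. For $k\le L$, (6) gives $\|e_k\|^2\le\|e_0\|^2+L\delta^2$.

For $k>L$, we are done if $\|e_k\|\le\|e_{k-L}\|$. Otherwise, summing (6) over $J=\{k-L+1,\dots,k\}$ gives

$$\sum_{j\in J}a_j^2\le\sum_{j\in J}d_j^2\le L\delta^2.$$

By Cauchy–Schwarz, $\sum_{j\in J}|a_j|\le L\delta$. So for each $j\in J$,

$$|v_j^\top e_k|\le|v_j^\top e_j|+\|e_k-e_j\|\le|d_j|+\sum_{l=j+1}^k(|a_l|+|d_l|)\le2L\delta.$$

Applying (7) to the set supplied by Lemma 5.1(iii) gives $\kappa^{-2}\|e_k\|^2\le(2L\delta)^2$. ∎

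**Proof of Lemma 5.5.** Let $i=z_t$, $e=\|\epsilon_{i,t-1}\|$ and $d=|n_t|/\|\phi_t\|\le\delta$. We have $r_i\le e+d$, and $\epsilon_i^u\ge e$ by Lemma 5.2. Cauchy–Schwarz gives $(e+d)^2\le(e+\nu)(e+d^2/\nu)$. So the score of candidate $i$ is at most $e+d+d^2/\nu$.

The definition of $\epsilon'$ gives $\psi/\|\phi_t\|\ge2\epsilon'+3d+d^2/\nu$. By Assumption 5, any candidate $j\ne i$ therefore has score at least

$$r_j\ge\frac{\psi}{\|\phi_t\|}-\epsilon'-d\ge\epsilon'+2d+\frac{d^2}{\nu}>e+d+\frac{d^2}{\nu}.\qquad ∎$$

**Proof of Theorem 5.6.** Fix a sample path on which the assumed bounds hold, and suppose that all assignments before time $t$ are correct.

In case (a), $n=1$ by Section 3, so (6) gives $|e_k|=|d_k|\le\delta<\epsilon'$ after every update. A candidate not yet updated has error at most $\epsilon_0<\epsilon'$. In case (b), Lemma 5.4 bounds each error by $R<\epsilon'$.

In both cases Lemma 5.5 gives $\hat z_t=z_t$. By induction all assignments are correct, and Theorem 5.3 gives (8)–(10). ∎

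## E Proof for the Example in Section 6.1

**Proof of Proposition 6.1.** *The system.* Take $\phi_t=(u_{t-1},u_{t-2})^\top$, $w_1=0$, $w_2=(0,\tfrac12)^\top$ and $z_t\equiv1$. Let $\nu=1$ and $N_C=4$, and initialize both candidates exactly. The input is periodic. One period consists of $K$ copies of

$$1,\quad1+\theta,\quad1+4\theta,\quad1+9\theta,\quad1+16\theta,$$

followed by a single $2$. We choose $K$ below. The noise is i.i.d. and uniform on $\theta D$, where $D=\{1,3,5,7,-16\}$, so it has mean zero.

*The assumptions.* There are five *ordinary* regressors, one for each value of $u_{t-1}-u_{t-2}$ in $\theta D$. The two other regressors are $(2,1+16\theta)^\top$ and $(1,2)^\top$. Any five consecutive regressors are distinct.

Two ordinary regressors with differences $\theta g\ne\theta g'$ have determinant $\theta(g-g')+O(\theta^2)$, where $|g-g'|\ge2$. All other pairs of distinct regressors have determinants bounded away from zero. So for small $\theta$, all these determinants have absolute value at least $\theta$.

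Since the inputs lie in $[1,2]$, the assumptions hold with

$$s_{\max}=4,\quad s_{\min}=\theta/4,\quad\phi_{\max}=3,\quad\psi=\tfrac12,\quad n_{\max}=\delta=16\theta,\quad S_{\max}=3/\theta.$$

As $\theta\to0$ we have $\kappa\sim16/\theta$, $\epsilon'\to1/12$ and $\rho=32\theta$. Condition (3) holds because $S_{\max}/S_{\min}=48$. None of these constants depends on $K$.

*Part (i).* Consider the *forced run*, in which every pair is given to candidate 1. The actual run agrees with it until the first misassignment. In the forced run, candidate 2 has $\epsilon_2^u=\infty$, so its score is $r_2$. It therefore suffices to show that, almost surely, $r_2<r_1$ at some time in the forced run.

Each period contains $5K-1$ consecutive ordinary regressors. Given the past, with probability $5^{-(5K-1)}$ we have $n_t=u_{t-1}-u_{t-2}$ at all of them. Condition on this event. These pairs are then noiseless data for the parameter $w^\circ=(1,-1)^\top$.

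Let $x$ be the estimate of candidate 1. Lemma 5.4 gives $\|x\|\le R$ at all times, with $R$ independent of $K$. Apply (6) and (7), with parameter $w^\circ$ and zero noise, to the last $5K-2$ of these updates. At the end of the stretch, the conditional mean of $\|x-w^\circ\|^2$ is at most $\lambda^{5K-2}(R+\sqrt2)^2$. For large $K$, Markov's inequality then gives $\|x-w^\circ\|<1/30$ with probability at least $1/2$.

The next regressor is $\phi_t=(2,1+16\theta)^\top$. When $\|x-w^\circ\|<1/30$ and $\theta$ is small,

$$\|\phi_t\|\,r_1\ge\tfrac9{10}-32\theta>\tfrac12+24\theta\ge\|\phi_t\|\,r_2.$$

So, whatever the past, each period produces $r_2<r_1$ with probability at least $5^{-5K}/2$. Almost surely some period does.

*Part (ii).* Choose $T$ so that, with probability above $1/2$, the forced run has $r_2<r_1$ at some time $t\le T$. Up to time $T$ there are finitely many sequences of noise values and draws. Their probabilities and residuals depend continuously on the inputs. The probability therefore stays above $1/2$ under a small perturbation of the inputs within $[1,2]$.

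Choose the perturbation so that the ratios $u_{t-1}/u_{t-2}$, $t\le T$, are distinct. Then (2) holds for all two-element subsets of $\{1,\dots,T\}$, for a sufficiently small $s_{\min}>0$. Decreasing $s_{\min}$ increases $\kappa$, so (3) is preserved. The constants $\psi,\phi_{\max},n_{\max},\delta$ remain valid, so $\rho$ and $\epsilon'$ are unchanged. ∎
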